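\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\real}{\mathbb{R}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\mean}{E}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{definition} \newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{An Exact Error Threshold for Constrained Optimization with \\ Biased but Consistent Gradient Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) is often run with gradient estimators that are biased but consistent. Chen and Luss (2018) proved that projected SGD converges with such estimators, provided that the minimizer is interior to the feasible set and the relative gradient error $\delta$ shrinks with the number of steps. Smooth unconstrained problems tolerate every fixed $\delta<1$, and one might expect the same when the constraints are inactive at the solution. We show that this is false and find the exact limit. For $l$-strongly convex, $L$-smooth objectives on the unit ball of $\real^d$, with a minimizer of norm at most $s<1$, the limit is
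\[
\delta_*=\sin\min\Big\{\arccos s+\arccos\frac{L-l}{L+l},\ \frac{\pi}{2}\Big\}.
\]
Below $\delta_*$, projected SGD converges linearly at a rate independent of $d$. Above $\delta_*$, the best randomized algorithm that queries feasible points uses $\exp(\Theta(d\sqrt{\delta-\delta_*}))$ queries, up to a polynomial factor. Unbiased estimators have no such threshold. We also show that when the interior minimizer may be arbitrarily close to the boundary, smooth convex minimization to accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-(d-1)})$ queries, for every fixed $\delta\in(0,1)$ and every fixed convex body of dimension $d\ge3$.
\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that a risk $f(w)$ is to be minimized over a convex set $S\subset\real^d$ of model parameters. Projected SGD repeats the update
\begin{equation}\label{eqn:SGD}
w_{k+1}=\Pi_S(w_k-\gamma_kg_k),\quad k=1,2,\ldots,
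\end{equation}
where $\Pi_S$ is the Euclidean projection, $\gamma_k$ is a step size, and $g_k$ estimates $h_k=\nabla f(w_k)$ from $N_k$ samples. In some applications, such as layer-wise sampling for graph convolutional networks \citep{FastGCN}, the convenient estimator is biased. It is nevertheless \emph{consistent}, meaning that it tends to $h_k$ in probability as $N_k\to\infty$.

\citet{ChenLuss} analyzed \eqref{eqn:SGD} for consistent estimators. They assume that the minimizer $w^*$ is interior to $S$, and they take $N_k$ large enough that, with high probability, all $T$ steps satisfy
\begin{equation}\label{eqn:rel}
\|g_k-h_k\|\le\delta\|h_k\|.
\end{equation}
They then recover the rates known for unbiased estimators.

\subsection{Limitation of the Existing Analysis: A Vanishing Error}
The level $\delta$ in that analysis is of order $1/T$ for strongly convex objectives, including smooth ones, and of order $1/\sqrt T$ for convex objectives (their Theorems 2--5). At the Monte Carlo rate, the first choice costs more than $T^2$ samples per step. A constant $\delta$ is allowed in their Theorem 6, but that theorem takes $S=\real^d$.

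There is a reason to hope that any constant $\delta<1$ would do for smooth objectives. Since $w^*$ is interior, the error in \eqref{eqn:rel} vanishes at $w^*$, and the projection does nothing near $w^*$. This paper determines how large $\delta$ can actually be, both for \eqref{eqn:SGD} and for any other method that evaluates gradients in $S$.

\subsection{Distinctions from Neighboring Settings}\label{sec:distinctions}
The question combines three features: a constraint, a bias, and an interior minimizer. The following is known when one of them is dropped.

\paragraph{Without constraints, every $\delta<1$ is tolerable.}
For smooth strongly convex $f$, gradient descent under \eqref{eqn:rel} converges linearly \citep{Polyak,deKlerk}. Recent work asks how much acceleration remains \citep{VTG,VG}. The complexity in this setting is bounded independently of the dimension.

\paragraph{Without bias, every relative variance is tolerable.}
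Let $f$ be $l$-strongly convex and $L$-smooth. Suppose that, given the past, $\mean g_k=h_k$ and $\mean\|g_k-h_k\|^2\le V\|h_k\|^2$. Take $\gamma_k=\gamma=1/[L(1+V)]$. Since $\|h_k\|^2\le L\ip{h_k}{w_k-w^*}$ and $\Pi_S$ is nonexpansive,
\begin{equation}\label{eqn:unbiased}
\mean\|w_{k+1}-w^*\|^2\le\|w_k-w^*\|^2-\gamma\ip{h_k}{w_k-w^*}\le(1-\gamma l)\|w_k-w^*\|^2.
\end{equation}
This is the familiar linear convergence under strong growth \citep{Schmidt}. It holds for every $V$ and every closed convex $S$ containing $w^*$.

\paragraph{With active constraints, relative errors are known to be a difficulty.}
The gradient, and hence the permitted error, need not vanish at a boundary solution. \citet{Xie} point out that sample size tests based on the gradient norm are inadequate there. \citet{Hallak} analyze projected and conditional gradient methods under relative errors. Their guarantees depend on the error level in general, and they obtain robustness for boxes with coordinate-wise errors.

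\subsection{Contributions of This Work}
We show that a constraint that is inactive at the solution can make the problem exponentially harder, and we determine when this happens on a Euclidean ball. There is an explicit threshold $\delta_*$. Below it, the unmodified update \eqref{eqn:SGD} converges linearly (Theorem~\ref{thm:below}). Above it, every randomized algorithm needs exponentially many feasible queries (Theorem~\ref{thm:lower}). Hence, no method with polynomially many queries tolerates a fixed error beyond the threshold of plain projected SGD.

The exponent in the lower bound is of order $d\sqrt{\delta-\delta_*}$, and a restart scheme attains this order (Theorem~\ref{thm:upper}). For consistent estimators, the threshold determines the necessary sample size per step up to a logarithmic factor (Corollary~\ref{cor:sample}). Finally, we find the exact order of the complexity on every fixed convex body of dimension at least three, when the minimizer is only known to be interior (Theorem~\ref{thm:fixed}).

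We are not aware of an earlier threshold or superpolynomial lower bound for this problem. The lower bounds use the classical device of hiding a random instance behind uninformative answers \citep{NY}. \citet{Singer} and \citet{Risteski} applied that device to erroneous \emph{function values}. Our proofs add an extremal family of objectives for gradient errors and a matching analysis of \eqref{eqn:SGD}.

\section{Motivating Example: A Trap on the Boundary of the Disk}\label{sec:example}
Let $S$ be the unit disk, and let
\[
f(w)=\frac12(w-w^*)^T\begin{bmatrix}1.8&-2.4\\-2.4&8.2\end{bmatrix}(w-w^*),\qquad w^*=\Big(0,\frac{12}{13}\Big).
\]
The eigenvalues of the Hessian are $1$ and $9$. At the boundary point $p=(5,12)/13$, the gradient is $h=(9,-12)/13$. Its component along $p$ is $g=-(99/169)\,p$, and $\|g-h\|=(56/65)\|h\|$.

An estimator with relative error $56/65$ may therefore return $g$. The step $-\gamma g$ points straight out of the disk and is undone by the projection. The iteration stays at $p$ for every step size, although the same error level is harmless without the constraint.

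This example defeats only one method, and in the plane one could simply restart elsewhere. In high dimension, however, there are exponentially many nearly orthogonal candidates for the missing tangential direction. We will show that the estimator can hide the correct one from almost every query in $S$, and that $56/65$ is exactly the threshold for these values of $l$, $L$, and $\|w^*\|$.

\section{Setting and Notations}
Throughout, $S\subset\real^d$ is closed and convex. The objective $f:\real^d\to\real$ has a minimizer $w^*\in S$ with $\nabla f(w^*)=0$, and $f^*=f(w^*)$. We write $\angle(a,b)\in[0,\pi]$ for the angle between nonzero vectors.

\begin{definition}
For $0\le l<L$, the class $\mathcal F(l,L)$ consists of the functions $f$ such that $\nabla f$ is $L$-Lipschitz and $f-\frac l2\|\cdot\|^2$ is convex.
\end{definition}

\begin{definition}
A \emph{$\delta$-oracle} for $f$ answers a query $w$ with a vector $g$ such that $\|g-\nabla f(w)\|\le\delta\|\nabla f(w)\|$.
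\end{definition}

\begin{definition}
A \emph{feasible algorithm} chooses each query point in $S$, using its random bits and the earlier answers, and finally outputs $\wh w\in S$. It knows $S$, $\delta$, and the parameters of the function class. Its computation between queries is unrestricted.
\end{definition}

Our upper bounds allow the oracle to answer adversarially on the basis of the history. Our lower bounds use oracles that are fixed deterministic functions of $w$.

\section{Complexity Results}
We first fix the model of the estimator and the geometry. We then treat errors below and above the threshold in turn.

\subsection{Assumptions}
The statements about sample sizes use the tail bound of \citet{ChenLuss}. We take its constant to be independent of the step, and we use a strict inequality so that the bound makes sense when $h_k=0$.

\begin{assumption}\label{assp:tail}
There are $C_0>1$ and a continuous increasing function $\tau:(0,\infty)\to(0,\infty)$ such that, for all $k$ and all $\delta>0$,
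\[
\Pr\big(\|g_k-h_k\|>\delta\|h_k\|\ \big|\ \text{the past}\big)\le C_0e^{-N_k\tau(\delta)}.
\]
\end{assumption}

By a union bound, the estimator acts as a $\delta$-oracle for $T$ steps with probability at least $1-\nu$ whenever
\begin{equation}\label{eqn:N}
N_k\ge\tau(\delta)^{-1}\log(TC_0/\nu)\quad\text{for all }k.
\end{equation}
The second assumption quantifies how far inside $S$ the minimizer lies. It is in force in Sections~\ref{sec:results} and~\ref{sec:interp}, unless stated otherwise.

\begin{assumption}\label{assp:ball}
The set $S$ is the unit ball, $f\in\mathcal F(l,L)$, and $\|w^*\|\le s$ for a given $s\in(0,1)$.
\end{assumption}

Define
\begin{equation}\label{eqn:threshold}
\alpha=\arccos s,\qquad\varphi=\arccos\frac{L-l}{L+l},\qquad\delta_*=\sin\min\{\alpha+\varphi,\pi/2\}.
\end{equation}
We abbreviate $\sigma=\sin\alpha=\sqrt{1-s^2}$ and note that $\sin\varphi=2\sqrt{lL}/(L+l)$. We have $\delta_*<1$ exactly when $s>\sin\varphi$, and in that case
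\[
\delta_*=\frac{(L-l)\sqrt{1-s^2}+2s\sqrt{lL}}{L+l}.
\]

\subsection{Results}\label{sec:results}
For smooth strongly convex $f$, Theorem 3 of \citet{ChenLuss} gives the rate $O(1/T)$ with $\delta=O(1/T)$. A constant error below $\delta_*$ already gives a linear rate.

\begin{theorem}\label{thm:below}
Let $0<\delta<\delta_*$, and run $T$ updates \eqref{eqn:SGD} from $w_1\in S$ with $\gamma_k=(1-\delta/\delta_*)/(8L)$. With any $\delta$-oracle,
\begin{equation}\label{eqn:linear}
f(w_{T+1})-f^*\le\Big(1-\frac{(\delta_*-\delta)^2\,l}{64L}\Big)^T[f(w_1)-f^*]
\end{equation}
and
\begin{equation}\label{eqn:sublinear}
f(w_{T+1})-f^*\le\frac{512L}{(\delta_*-\delta)^2\,T}.
\end{equation}
Under Assumption~\ref{assp:tail} and \eqref{eqn:N}, both bounds hold with probability at least $1-\nu$. Moreover, \eqref{eqn:linear} holds on every closed convex $S$ containing $w^*$ if $\delta_*$ is replaced by $\sin\varphi$ throughout.
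\end{theorem}

The two angles in \eqref{eqn:threshold} have separate sources. At a boundary point $w$, the position of the minimizer keeps $w-w^*$ within $\pi/2-\alpha$ of the outer normal. The conditioning keeps the gradient within $\pi/2-\varphi$ of $w-w^*$. To create the trap of Section~\ref{sec:example}, the estimator must therefore turn the gradient by at least $\alpha+\varphi$. A $\delta$-oracle can turn it by at most $\arcsin\delta$.

We turn to lower bounds. The strongest one known to us under \eqref{eqn:rel} is due to \citet{VG}. It concerns linear-span methods without constraints, and for fixed $\delta$ it has order $(L/l)^{\pi/(2\pi-2\arcsin\delta)}\log(1/\varepsilon)$. The next bound applies to all feasible algorithms and is exponential at constant accuracy.

\begin{theorem}\label{thm:lower}
Let $l>0$ and $\delta_*<1$. There is $c>0$, depending only on $L/l$ and $s$, with the following property. For every $d\ge3$, every $\delta\in(\delta_*,1)$, and every feasible algorithm making at most $T$ queries, there are an objective satisfying Assumption~\ref{assp:ball} and a $\delta$-oracle for which
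\begin{equation}\label{eqn:lower}
\Pr\big(\|\wh w-w^*\|\le s\sigma/2\big)\le2(T+1)\exp\big(-c\,d\sqrt{\delta-\delta_*}\big).
\end{equation}
\end{theorem}

The square root in \eqref{eqn:lower} is the correct dependence on the excess error.

\begin{theorem}\label{thm:upper}
Let $l>0$ and $\delta_*<\overline\delta<1$. There is $C$, depending only on $L/l$, $s$, and $\overline\delta$, with the following property. For every $d\ge3$, $\delta\in[\delta_*,\overline\delta]$, and $\varepsilon\in(0,1/2]$, some feasible algorithm makes at most
\[
C\,d^8\exp\big(C\,d\sqrt{\delta-\delta_*}\big)+C\log(1/\varepsilon)
\]
queries and, for every objective satisfying Assumption~\ref{assp:ball} and every $\delta$-oracle, achieves $\|\wh w-w^*\|\le\varepsilon$ with probability at least $2/3$.
\end{theorem}

The algorithm rests on the fact that, just above the threshold, all traps have nearly the same objective value. With $\Delta=\delta-\delta_*$, their values lie in an interval of length $O(\sqrt\Delta)$. A random step of length of order $\Delta^{1/4}$ from one trap lands below this entire interval with probability at least a constant times $\exp(-Cd\sqrt\Delta)$. From there, \eqref{eqn:SGD} converges.

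The hard oracles of Theorem~\ref{thm:lower} can be realized by consistent estimators.

\begin{corollary}\label{cor:sample}
Let $l>0$ and $\delta_*<1$. Fix $C_0$ and $\tau$ as in Assumption~\ref{assp:tail}, and fix a sample size
\[
N<\tau(\delta_*)^{-1}\log C_0.
\]
Suppose that a feasible algorithm uses sample sizes $N_k\le N$, possibly chosen adaptively. If it achieves $\|\wh w-w^*\|\le s\sigma/2$ with probability at least $2/3$ for all objectives and consistent estimators satisfying Assumptions~\ref{assp:tail} and~\ref{assp:ball}, then it makes $e^{\Omega(d)}$ queries in the worst case.
\end{corollary}

\subsection{Interpretation}\label{sec:interp}
Theorems~\ref{thm:below}--\ref{thm:upper} describe a sharp transition. Fix $L/l$ and $s$ with $\delta_*<1$, and fix a small accuracy. The number of queries is bounded independently of $d$ for each $\delta<\delta_*$, and it is exponential in $d$ for each $\delta>\delta_*$. If $\delta$ varies with $d$, the number is polynomial exactly when $\delta\le\delta_*+O(d^{-2}\log^2d)$.

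For sample sizes, consider the Monte Carlo rate $\tau(\delta)=\delta^2$. The strongly convex analysis of \citet{ChenLuss} asks for order $T^2\log T$ samples per step. For smooth objectives, Theorem~\ref{thm:below} reduces this to order $\delta_*^{-2}\log T$, where
\[
\delta_*^{-2}\asymp\min\{L/l,\ 1/(1-s)\}.
\]
By Corollary~\ref{cor:sample}, the factor $\delta_*^{-2}$ is necessary for every feasible algorithm that makes a subexponential number of queries. An \emph{unbiased} estimator with the same tail bound has relative variance $V\le C_0/N_k$, so by \eqref{eqn:unbiased} it gives linear convergence even with $N_k=1$. Below the critical sample size, consistent and unbiased estimators are thus exponentially far apart.

The results also bear on the suggestion, made by \citet{ChenLuss} for their convex theorem, to restrict an unconstrained search to a ball. With a fixed error $\delta>\sin\varphi$, the radius must be chosen with care. Suppose it is known that $\|w^*\|\le1$, and the search is confined to radius $R>1$. Rescaling gives $s=1/R$, so the critical radius is
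\[
R_*=1/\cos(\arcsin\delta-\varphi).
\]
Projected SGD converges linearly if $R>R_*$, and the confined problem is exponentially hard if $R<R_*$. A radius larger than $1/\sqrt{1-\delta^2}$ is safe for every condition number. Similarly, letting $s\to1$ in Theorem~\ref{thm:lower} shows that the level $2\sqrt{lL}/(L+l)$ in the last claim of Theorem~\ref{thm:below} is the exact threshold over all convex sets.

\subsection{Remarks}
The preceding theorems fix the conditioning and the distance from the boundary, and they let $d$ grow. One may instead fix $S$ and assume only that $w^*$ is interior, as \citet{ChenLuss} do. With exact gradients, projected gradient descent reaches accuracy $\varepsilon$ on a smooth convex objective in $O(L/\varepsilon)$ steps \citep{Nesterov}. Any fixed relative error raises the cost to that of an exhaustive search of the boundary.

\begin{theorem}\label{thm:fixed}
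Fix $d\ge3$, a compact convex set $S\subset\real^d$ with nonempty interior, and $\delta\in(0,1)$. Consider feasible algorithms that must succeed with probability at least $2/3$ for every $\delta$-oracle and every objective in the stated class that has a minimizer in the interior of $S$.
\begin{enumerate}
\item[(a)] On $\mathcal F(0,L)$, the optimal number of queries for achieving $f(\wh w)-f^*\le\varepsilon$ is $\Theta((L/\varepsilon)^{d-1})$ as $L/\varepsilon\to\infty$.
\item[(b)] On $\mathcal F(l,L)$, for each sufficiently small fixed $r>0$, the optimal number of queries for achieving $\|\wh w-w^*\|\le r$ is $\Theta((L/l)^{d-1})$ as $L/l\to\infty$.
\end{enumerate}
The implied constants depend on $S$, $\delta$, and $r$. Deterministic algorithms attain both upper bounds.
\end{theorem}

The hard oracle for this theorem returns one fixed vector everywhere in $S$, except in a small neighborhood of $w^*$.

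\section{Numerical Illustrations}
Table~\ref{tab:threshold} evaluates \eqref{eqn:threshold}. A minimizer well inside the ball allows large errors however poor the conditioning is. Near the boundary, the threshold falls to about $2\sqrt{l/L}$. For $L/l=9$ and $s=12/13$, the formula gives the value $56/65$ found in Section~\ref{sec:example}.

\begin{table}[ht]
\centering
\caption{The threshold $\delta_*$, rounded to three decimals.}
\label{tab:threshold}
\begin{tabular}{lcccc}
\hline
 & $s=0.5$ & $s=0.9$ & $s=0.99$ & $s\to1$\\
\hline
$L/l=9$    & 1.000 & 0.889 & 0.707 & 0.600\\
$L/l=10^2$ & 0.948 & 0.605 & 0.334 & 0.198\\
$L/l=10^4$ & 0.876 & 0.454 & 0.161 & 0.020\\
\hline
\end{tabular}
\end{table}

\section{Concluding Remarks}
For smooth convex objectives on a ball, the vanishing error in the analysis of \citet{ChenLuss} can be replaced by any constant below $\delta_*$. No feasible algorithm with polynomially many queries can raise this limit. The obstruction differs from the one for absolute gradient errors, where two objectives can be indistinguishable at a given error level (see, e.g., \citealp{Paing}). Here the answers determine $w^*$ for every $\delta<1$, and the difficulty lies in finding an informative query.

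Our hard estimators are worst cases of Assumption~\ref{assp:tail}, and we do not claim that layer-wise sampling on graphs attains them. The lower bounds also require that queries be feasible and that function values be unavailable. Three quantitative questions remain open: the constant in the exponent of Theorems~\ref{thm:lower} and~\ref{thm:upper}, the best linear rate below $\delta_*$, and the logarithmic gap between \eqref{eqn:N} and Corollary~\ref{cor:sample}.

\appendix
\section{Proofs}
Multiplying $f$ and the oracle by a positive constant preserves relative errors. In Lemma~\ref{lem:angle} and in the proofs of Theorems~\ref{thm:lower} and~\ref{thm:upper}, we therefore normalize $L+l=1$. Then $1/2<L\le1$, and $\|\nabla f\|\le2$ on the unit ball.

\subsection{Lemmas}
The first lemma is a form of the interpolation inequality of \citet{Taylor}.

\begin{lemma}\label{lem:interp}
Let $f\in\mathcal F(l,L)$, $u=w-w^*$, and $h=\nabla f(w)$. Then
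\begin{equation}\label{eqn:interp}
\Big|f(w)-f^*-\frac12\ip hu\Big|\le\frac{(L+l)\ip hu-\|h\|^2-lL\|u\|^2}{2(L-l)}.
\end{equation}
In particular, $\ip hu\ge\|h\|\|u\|\sin\varphi$.
\end{lemma}

\begin{proof}
The function $\psi=f-f^*-\frac l2\|\cdot-w^*\|^2$ is convex and $(L-l)$-smooth. By Theorem 2.1.5 of \citet{Nesterov}, for all $a,b$,
\[
\psi(a)\ge\psi(b)+\ip{\nabla\psi(b)}{a-b}+\frac{\|\nabla\psi(a)-\nabla\psi(b)\|^2}{2(L-l)}.
\]
Use this with $(a,b)=(w,w^*)$ and $(w^*,w)$. With $q=h-lu$, we get
\[
\frac{\|q\|^2}{2(L-l)}\le\psi(w)\le\ip qu-\frac{\|q\|^2}{2(L-l)}.
\]
Subtracting $\ip qu/2$ gives \eqref{eqn:interp}. The last claim follows because the right side of \eqref{eqn:interp} is nonnegative and $\|h\|^2+lL\|u\|^2\ge2\sqrt{lL}\|h\|\|u\|$.
\end{proof}

\begin{lemma}\label{lem:angle}
Under Assumption~\ref{assp:ball}, let $\|w\|=1$ and $h=\nabla f(w)\ne0$. Then $\angle(h,-w)\ge\alpha+\varphi$. If moreover $\angle(h,-w)\le\alpha+\varphi+\eta$ with $0\le\eta\le\pi$, then
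\[
|f(w)-f^*-lL\sigma^2|\le C\sqrt\eta,
\]
where $C$ depends only on $l/L$.
\end{lemma}

\begin{proof}
Let $u=w-w^*$. The nonnegativity of the right side of \eqref{eqn:interp} and the inequality $\|w-u\|^2\le s^2$ give, respectively,
\begin{equation}\label{eqn:cosines}
\cos\angle(h,u)\ge\sin\varphi+\frac{(\|h\|-\sqrt{lL}\|u\|)^2}{\|h\|\|u\|},\qquad
\cos\angle(u,w)\ge\sigma+\frac{(\|u\|-\sigma)^2}{2\|u\|}.
\end{equation}
Hence $\angle(h,u)\le\pi/2-\varphi$ and $\angle(u,w)\le\pi/2-\alpha$. The triangle inequality for angles gives $\angle(h,w)\le\pi-\alpha-\varphi$, which is the first claim.

Under the second hypothesis, each of the two angles is within $\eta$ of its upper bound. The two cosines are thus at most $\sin\varphi+\eta$ and $\sigma+\eta$. Since $\|h\|,\|u\|\le2$, it follows from \eqref{eqn:cosines} that
\[
\big|\|h\|-\sqrt{lL}\|u\|\big|\le2\sqrt\eta,\qquad\big|\|u\|-\sigma\big|\le2\sqrt\eta.
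\]
Consequently, $\ip hu=\sqrt{lL}\,\sigma^2\sin\varphi+O(\sqrt\eta)=2lL\sigma^2+O(\sqrt\eta)$. The numerator on the right side of \eqref{eqn:interp} is at most $\|h\|\|u\|(\cos\angle(h,u)-\sin\varphi)\le4\eta$. The second claim follows.
\end{proof}

Let $N_S(w)=\{n:\ip n{z-w}\le0\text{ for all }z\in S\}$ be the normal cone. For $b\in(0,1]$, call $w\in S$ \emph{$b$-steep} if
\[
\|\nabla f(w)+n\|\ge b\|\nabla f(w)\|\quad\text{for all }n\in N_S(w).
\]
Interior points and points with zero gradient are $1$-steep. A boundary point $w$ of the unit ball with gradient $h\ne0$ is $b$-steep exactly when $\angle(h,-w)\ge\arcsin b$.

\begin{lemma}\label{lem:descent}
Let $S$ be closed and convex, $\delta<b\le1$, and $\gamma=(1-\delta/b)/(8L)$. Let $w\in S$, $h=\nabla f(w)$, and $\|g-h\|\le\delta\|h\|$. If $w^+=\Pi_S(w-\gamma g)$ is $b$-steep, then
\[
f(w^+)\le f(w)-A\|h\|^2,\qquad\text{where }A=\frac{(b-\delta)^2}{128L}.
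\]
\end{lemma}

\begin{proof}
Put $\mu=1-\delta/b$, $\overline g=(w-w^+)/\gamma$, $n=\overline g-g$, and $\overline h=h+n$. The optimality condition for the projection says that $n\in N_S(w^+)$. In particular, $\ip n{\overline g}\le0$. Also, $\|\overline g-\overline h\|\le\delta\|h\|$.

Since $\|\nabla f(w^+)-h\|\le L\gamma\|\overline g\|$ and $w^+$ is $b$-steep,
\[
\|\overline h\|\ge b\|h\|-2L\gamma\|\overline g\|\ge b\|h\|-\frac\mu4\big(\|\overline h\|+b\|h\|\big).
\]
Thus $\|\overline h\|\ge(1-\mu/2)b\|h\|$. As $1-\mu\le(1-\mu/2)^2$, this gives $\delta\|h\|=(1-\mu)b\|h\|\le(1-\mu/2)\|\overline h\|$. Therefore,
\[
\ip h{\overline g}\ge\ip{\overline h}{\overline g}\ge\frac\mu2\|\overline h\|^2
\qquad\text{and}\qquad\|\overline g\|\le2\|\overline h\|.
\]
By smoothness,
\[
f(w^+)-f(w)\le-\gamma\ip h{\overline g}+\frac{L\gamma^2}2\|\overline g\|^2
\le-\frac{\gamma\mu}4\|\overline h\|^2\le-\frac{\mu^2b^2}{128L}\|h\|^2.\qedhere
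\]
\end{proof}

\begin{lemma}\label{lem:cap}
Let $\xi$ be uniform on the unit sphere of $\real^n$, $n\ge2$. For $0\le\eta\le1/2$,
\[
\frac1{14}e^{-4n\eta^2}\le\Pr(\xi_1\ge\eta)\le e^{-n\eta^2/2}.
\]
\end{lemma}

\begin{proof}
The upper bound is Lemma 2.2 of \citet{Ball}. For the lower bound, write $\xi=Z/\|Z\|$ with $Z$ standard normal. The independent events $Z_1\ge2\eta\sqrt n$ and $\sum_{i\ge2}Z_i^2\le2n$ together imply $\xi_1\ge\eta$. The second has probability at least $1/2$ by Markov's inequality. For the first, use $\Pr(Z_1\ge a)\ge(2\pi)^{-1/2}e^{-(a+1)^2/2}\ge e^{-a^2}/7$ for $a\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:below}}
By Lemma~\ref{lem:angle}, every point of the ball is $\delta_*$-steep. Let $e_k=f(w_k)-f^*$. Lemma~\ref{lem:descent} with $b=\delta_*$ gives $e_{k+1}\le e_k-A\|h_k\|^2$. Strong convexity gives $\|h_k\|^2\ge2le_k$, and \eqref{eqn:linear} follows.

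If $D$ is the diameter of $S$, convexity gives $e_k\le D\|h_k\|$. Hence $1/e_{k+1}\ge1/e_k+A/D^2$ as long as $e_{k+1}>0$, and so
\begin{equation}\label{eqn:convex.rate}
e_{T+1}\le D^2/(AT).
\end{equation}
Taking $D=2$ gives \eqref{eqn:sublinear}. The probabilistic claim follows from the union bound stated with \eqref{eqn:N}.

Finally, let $S$ be any closed convex set containing $w^*$. For $w\in S$, $u=w-w^*$, $h=\nabla f(w)$, and $n\in N_S(w)$, we have $\ip nu\ge0$. Lemma~\ref{lem:interp} then gives $\|h+n\|\|u\|\ge\ip hu\ge\|h\|\|u\|\sin\varphi$. Every point is thus $(\sin\varphi)$-steep, and the same argument applies.

\subsection{Proof of Theorem~\ref{thm:lower}}
Put $\theta=\alpha+\varphi<\pi/2$ and $\omega=\varphi/2$. The normalization gives
\[
l=\sin^2\omega,\qquad L-l=\cos\varphi,\qquad\sqrt{lL}=\sin\omega\cos\omega.
\]
All constants in this proof, including those in $O(\cdot)$, depend only on $L/l$ and $s$.

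\paragraph{The objectives.}
Fix a unit vector $p$. For each unit vector $v\perp p$, let $m=sp+\sigma v$ and $w_v^*=sm$. Thus $\|m\|=1$ and $\angle(m,p)=\alpha$. Let $\mathcal K$ be the closed circular cone with axis $-m$ and half-angle $\omega$. Define
\[
f_v(w)=\frac l2\|u\|^2+\frac{L-l}2\|\Pi_{\mathcal K}u\|^2,\qquad u=w-w_v^*.
\]
The function $\frac12\|\Pi_{\mathcal K}u\|^2$ is half the squared distance to the polar cone of $\mathcal K$. It is convex, with the $1$-Lipschitz gradient $\Pi_{\mathcal K}u$. Hence $f_v\in\mathcal F(l,L)$, and its minimizer $w_v^*$ has norm $s$.

Write $u=\rho q-\zeta m$, where $\rho\ge0$, $q\perp m$ is a unit vector, and $\zeta=s-\ip wm$. Let $h=\nabla f_v(w)$ and, for $u\neq0$, let $\beta=\angle(h,-m)$. If $u\in\mathcal K$, then $h=Lu$ and $\beta\le\omega$. If $u\notin\mathcal K$ and $z:=\rho\sin\omega+\zeta\cos\omega\ge0$, then $\Pi_{\mathcal K}u=z(q\sin\omega-m\cos\omega)$, so that
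\begin{equation}\label{eqn:components}
h=h_\rho q-h_\zeta m,\qquad h_\rho=l\rho+(L-l)z\sin\omega,\qquad h_\zeta=l\zeta+(L-l)z\cos\omega.
\end{equation}
In this second case,
\begin{equation}\label{eqn:identity}
\|h\|\sin(\varphi-\beta)=h_\zeta\sin\varphi-h_\rho\cos\varphi
=l(\zeta\sin\varphi-\rho\cos\varphi)+z\cos\varphi\sin\omega=\sqrt{lL}\,\zeta.
\end{equation}

\paragraph{An answer that does not depend on $v$.}
Write $w\in S$ as $w=(1-y)p+x$ with $x\perp p$. Then $0\le y\le2$ and $\|x\|^2\le\min\{1,2y\}$. Given $\eta>0$, say that $v$ is \emph{hidden at} $w$ if $|\ip xv|\le\eta\|x\|$.

We claim that there are constants $\eta_0,C_1>0$ with the following property. For each $\eta\in(0,\eta_0]$, there is a map $\wh g:S\to\real^d$, independent of $v$, such that
\begin{equation}\label{eqn:decoy}
\|\wh g(w)-\nabla f_v(w)\|\le(\delta_*+C_1\eta^4)\|\nabla f_v(w)\|\quad\text{whenever $v$ is hidden at $w$.}
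\end{equation}
Take $\eta_0\le s\sigma/2$. Let $v$ be hidden at $w$, and put $t=\ip xv$. Since $\ip uv=t-s\sigma$,
\begin{equation}\label{eqn:basic}
|t|\le\eta\sqrt{2y},\qquad\|h\|\ge l\|u\|\ge ls\sigma/2.
\end{equation}
We define $\wh g$ separately for $y\ge M\eta^2$ and for $y<M\eta^2$. The constant $M$ is fixed in the first case, and $\eta_0$ is then decreased as needed in the second.

\paragraph{Case 1: $y\ge M\eta^2$.}
Let $x'$ be $x-tv$ rescaled to length $\|x\|$, with $x'=0$ if $x=0$. Put $w'=(1-y)p+x'\in S$ and $h'=\nabla f_v(w')$. Then $w'\perp v$, so $h'\neq0$, and $\|h-h'\|\le\|x-x'\|\le2|t|$. Define
\[
\wh g(w)=\ip{h'}p\,p.
\]
This vector depends only on $y$ and $\|x\|$. Indeed, any two orthogonal pairs $(v,x')$ in $p^\perp$ with the same lengths are related by an orthogonal map $U$ fixing $p$, and $\nabla f_{Uv}(Uw')=U\nabla f_v(w')$.

At $w'$ we have $\zeta=sy\ge0$. Let $\beta'=\angle(h',-m)$ and $c_1=s\sqrt{lL}/2$. If $w'-w_v^*\notin\mathcal K$, then \eqref{eqn:identity} and $\|h'\|\le2$ give $\varphi-\beta'\ge c_1y$. Otherwise, $\varphi-\beta'\ge\omega\ge2c_1\ge c_1y$. In either case,
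\[
\angle(h',-p)\le\alpha+\beta'\le\theta-c_1y.
\]
Let $c_2=c_1\cos\theta>0$. By concavity of the sine, $0\le\sin(\theta-c_1y)\le\delta_*-c_2y$. Hence $\|\wh g(w)-h'\|\le(\delta_*-c_2y)\|h'\|$, and
\[
\|\wh g(w)-h\|\le(\delta_*-c_2y)\|h\|+4|t|.
\]
By \eqref{eqn:basic}, $4|t|\le4y\sqrt{2/M}\le c_2y\|h\|$ once $M$ is a large enough constant. The relative error is then at most $\delta_*$.

\paragraph{Case 2: $y<M\eta^2$.}
Here $y$ and $t$ are $O(\eta^2)$. Therefore,
\[
\|w\|=1+O(\eta^2),\qquad\zeta=sy-\sigma t=O(\eta^2),\qquad\rho^2=\|w\|^2-(s-\zeta)^2=\sigma^2+O(\eta^2).
\]
Put $H=\sqrt{lL}\,\sigma$ and define
\[
\wh g(w)=-H\cos\theta\,\frac w{\|w\|}.
\]
For small $\eta_0$, the pair $(\rho,\zeta)$ is close to $(\sigma,0)$, so \eqref{eqn:components} applies. The pair $(h_\rho,h_\zeta)$ is linear in $(\rho,\zeta)$ and equals $H(\sin\varphi,\cos\varphi)$ at $(\sigma,0)$. Thus $\|h\|=H+O(\eta^2)$ and $\beta=\varphi+O(\eta^2)$. Substituting in \eqref{eqn:identity} sharpens the latter estimate to
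\begin{equation}\label{eqn:beta}
\beta=\varphi-\zeta/\sigma+O(\eta^4).
\end{equation}
The vectors $w=(s-\zeta)m+\rho q$ and $-h=h_\zeta m-h_\rho q$ lie on opposite sides of $m$ in the plane spanned by $m$ and $q$. Hence
\[
\chi:=\angle(h,-w)=\beta+\arccos\frac{s-\zeta}{\|w\|}=\theta+O(\eta^2).
\]
Because $\|w\|\le1$ and $s-\zeta>0$, the arccosine is at most $\arccos(s-\zeta)=\alpha+\zeta/\sigma+O(\eta^4)$. The term $\zeta/\sigma$ cancels against the one in \eqref{eqn:beta}, which yields the one-sided bound $\chi\le\theta+O(\eta^4)$. Splitting $h$ into its components orthogonal and parallel to $w$, we obtain
\[
\|\wh g(w)-h\|^2=\|h\|^2\sin^2\chi+\big(\|h\|\cos\chi-H\cos\theta\big)^2\le\big(\delta_*^2+O(\eta^4)\big)\|h\|^2.
\]
This completes the proof of \eqref{eqn:decoy}.

\paragraph{The query bound.}
Take $\eta=\min\{\eta_0,((\delta-\delta_*)/C_1)^{1/4}\}$. Let the oracle for $f_v$ return $\wh g(w)$ if $v$ is hidden at $w$, and $\nabla f_v(w)$ otherwise. By \eqref{eqn:decoy}, this is a $\delta$-oracle.

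Draw $v$ uniformly from the unit sphere of $p^\perp$. Fix the random bits of the algorithm and run it on the answers $\wh g$, stopping it with an arbitrary output if it attempts more than $T$ queries. The resulting queries and output $\wh w$ do not depend on $v$. By Lemma~\ref{lem:cap}, $v$ is hidden at all of these points, except with probability at most $2(T+1)e^{-(d-1)\eta^2/2}$.

When $v$ is hidden at all of them, the run on the actual oracle coincides with this run. If $\wh x$ is the component of $\wh w$ in $p^\perp$, then
\[
\|\wh w-w_v^*\|\ge\|\wh x-s\sigma v\|\ge s\sigma\sqrt{1-\eta^2}>s\sigma/2.
\]
Averaging over the random bits shows that, for some fixed $v$, the success probability is at most $2(T+1)e^{-(d-1)\eta^2/2}$. Since $\eta^2$ is at least a constant times $\sqrt{\delta-\delta_*}$, this proves \eqref{eqn:lower}.

\subsection{Proof of Theorem~\ref{thm:upper}}
Constants in this proof depend only on $L/l$, $s$, and $\overline\delta$.

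\paragraph{Reduction to a list of candidates.}
Let $r_0=(1-s)\sqrt{l/L}/2$ and $r_1=(1-\overline\delta)lr_0/(2L)$. It suffices to produce a list of points of $S$, one of which is within $r_1$ of $w^*$. To see this, query the whole list and select the point with the shortest answer. That answer has norm at most $2Lr_1$, so the selected point is within $2Lr_1/[(1-\delta)l]\le r_0$ of $w^*$.

From the selected point, run \eqref{eqn:SGD} with the step size of Lemma~\ref{lem:descent} for $b=1$. If $f(w_k)-f^*\le Lr_0^2/2$, then $\|w_k-w^*\|\le(1-s)/2$, and the next step has length at most $\|w_k-w^*\|/4$. So $w_{k+1}$ is interior and the lemma applies. By induction, the iteration converges linearly and reaches distance $\varepsilon$ in $O(\log(1/\varepsilon))$ steps.

Now put
\[
b=\delta+\frac{1-\overline\delta}{2d^2},\qquad\Delta=b-\delta_*,\qquad\text{so that}\quad d\sqrt\Delta\le d\sqrt{\delta-\delta_*}+1.
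\]
Let $\Delta_0>0$ be a small constant, fixed below. If $\Delta>\Delta_0$, take for the list an $r_1$-net of $S$ of size at most $(3/r_1)^d=e^{O(d\sqrt\Delta)}$. Assume from now on that $\Delta\le\Delta_0$.

\paragraph{All traps have nearly the same value.}
Call a point of $S$ a \emph{trap} if it is not $b$-steep. A trap $w$ has $\|w\|=1$ and
\[
\angle(\nabla f(w),-w)<\arcsin b\le\alpha+\varphi+O(\Delta).
\]
Let $F=f^*+lL\sigma^2$. By Lemma~\ref{lem:angle}, there is a constant $C_2$ such that
\begin{equation}\label{eqn:band}
|f(w)-F|\le C_2\sqrt\Delta\quad\text{for every trap }w.
\end{equation}

A \emph{run} consists of $K$ updates \eqref{eqn:SGD} with $\gamma=(1-\delta/b)/(8L)$. By Lemma~\ref{lem:descent} and strong convexity, we can choose $K=O(d^4)$ so that any run that meets no trap ends within $r_1$ of $w^*$.

One update changes $f$ by at most $8\gamma\le2\Delta/\delta_*$. Enlarge $C_2$ so that this is at most $C_2\sqrt\Delta$. If $f(w_k)<F-2C_2\sqrt\Delta$, then by \eqref{eqn:band} neither $w_k$ nor $w_{k+1}$ is a trap, and Lemma~\ref{lem:descent} gives $f(w_{k+1})\le f(w_k)$. By induction, a run that starts below $F-2C_2\sqrt\Delta$ meets no trap, whatever the oracle answers.

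\paragraph{Escaping from a trap.}
Let $p$ be a trap and $h=\nabla f(p)$. Since $\alpha+\varphi\le\angle(h,-p)<\pi/2$, the component of $h$ in $p^\perp$ has norm at least $c_3=\delta_*l(1-s)$. Put
\[
t=(4C_2\sqrt\Delta)^{1/2},\qquad\eta=4t/c_3,
\]
and choose $\Delta_0$ so that $\eta\le1/2$. This also ensures $t<1$. Draw $\xi$ uniformly from the unit sphere of $p^\perp$, and set $z=\sqrt{1-t^2}\,p+t\xi\in S$. Using $\|h\|\le2$, $L\le1$, and $\|z-p\|^2\le2t^2$, we get
\[
f(z)\le f(p)+t\ip h\xi+3t^2.
\]
By Lemma~\ref{lem:cap}, the event $\ip h\xi\le-4t$ has probability at least $e^{-4d\eta^2}/14$. On this event, $f(z)\le f(p)-t^2\le F-3C_2\sqrt\Delta$, so a run from $z$ ends within $r_1$ of $w^*$.

\paragraph{The algorithm.}
Perform one run from the origin. For each of its iterates $p$ that lies on the unit sphere, draw $\lceil28e^{4d\eta^2}\rceil$ independent points $z$ as above, and perform a run from each. The list consists of the endpoints of all runs. The algorithm needs neither to recognize traps nor to know $F$.

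If the first run meets no trap, its endpoint is within $r_1$ of $w^*$. Otherwise, some run launched from its first trap ends within $r_1$ of $w^*$, with probability at least $1-e^{-2}>2/3$. The number of queries is $O(K^2e^{4d\eta^2})$, and $\eta^2=O(\sqrt\Delta)$. This gives the stated bound.

\subsection{Proof of Corollary~\ref{cor:sample}}
By continuity, there is $\delta\in(\delta_*,1)$ with $N\tau(\delta)\le\log C_0$. Let the estimator be the $\delta$-oracle of Theorem~\ref{thm:lower} for sample sizes at most $N$, and the exact gradient for larger sample sizes. It is consistent.

To check Assumption~\ref{assp:tail} at a level $\delta'$, we need only consider $N_k\le N$. If $\delta'\ge\delta$, the probability in question is zero. If $\delta'<\delta$, then $C_0e^{-N_k\tau(\delta')}\ge1$. So the assumption holds, and \eqref{eqn:lower} gives the result.

\subsection{Proof of Theorem~\ref{thm:fixed}, Lower Bounds}
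Let $D$ be the diameter of $S$. Here and in the next subsection we use three standard facts about convex bodies \citep{Schneider}. The outer unit normal is unique at almost every boundary point. The part of $\partial S$ in a ball of radius $r$ has area $O(r^{d-1})$, because surface area is monotone under inclusion. For $r\le3D$, the points within distance $r$ of $\partial S$ form a set of volume $O(r)$.

\paragraph{A nearly flat part of the boundary.}
Put $\lambda=\delta/5$. Fix an interior point $o$ and a boundary point $z_0$ nearest to it. An inscribed ball touches $\partial S$ at $z_0$, so the outer unit normal $p$ at $z_0$ is unique. Limits of outer normals are outer normals. Hence $z_0$ has a neighborhood in $\partial S$ on which every outer unit normal is within $\lambda$ of $p$.

Draw $z$ from the normalized surface measure on this neighborhood, and let $n_z$ be the outer unit normal at $z$. For some constant $C_3$,
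\begin{equation}\label{eqn:smallball}
\Pr(\|z-w\|\le r)\le C_3r^{d-1}\quad\text{for all }w\in\real^d\text{ and }r>0.
\end{equation}
Fix $r_0\in(0,D]$ with $C_3(2r_0)^{d-1}\le1/3$.

\paragraph{The objectives.}
Let $a\in(0,r_0]$ and $l=\lambda a/D$. The point $w_z^*=z+(a/D)(o-z)$ is interior and lies within $a$ of $z$. Define the compact convex set
\[
\mathcal K=\{\mu k:\ 0\le\mu\le1,\ \|k+an_z\|\le\lambda a\}.
\]
With $u=w-w_z^*$, let
\[
f_z(w)=\frac l2\|u\|^2+\psi(u),\qquad\psi(u)=\max_{q\in\mathcal K}\Big\{\ip qu-\frac12\|q\|^2\Big\}.
\]
The function $\psi$ is convex and $1$-smooth, and its gradient is the maximizer $\Pi_{\mathcal K}u$. Also, $\psi\ge0=\psi(0)$. Hence $f_z\in\mathcal F(l,2)$, with unique minimizer $w_z^*$ and minimum $0$.

For $w\in S$, we have $\ip{n_z}u\le\ip{n_z}{z-w_z^*}\le a$. Testing $q=-an_z+\lambda au/\|u\|$ when $u\ne0$ therefore gives
\begin{equation}\label{eqn:growth}
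\psi(u)\ge\lambda a\|u\|-2a^2.
\end{equation}
Suppose that the maximizer is $\mu k$, as in the definition of $\mathcal K$, with $\mu<1$. Optimality in $\mu$ gives $\ip ku\le\mu\|k\|^2$, so $\psi(u)\le\|k\|^2/2\le a^2$. By \eqref{eqn:growth}, this is impossible when $w\in S$ and $\|u\|>3a/\lambda$.

At such points, then, $\|\nabla\psi(u)+an_z\|\le\lambda a$. Since $l\|u\|\le\lambda a$ and $\|n_z-p\|\le\lambda$,
\[
\|\nabla f_z(w)+ap\|\le3\lambda a\le\delta(1-2\lambda)a\le\delta\|\nabla f_z(w)\|.
\]
So a $\delta$-oracle may return $-ap$ at every $w\in S$ with $\|w-w_z^*\|>3a/\lambda$, and the exact gradient elsewhere.

\paragraph{The query bound.}
As in the proof of Theorem~\ref{thm:lower}, fix the random bits and compare the actual run with the run on the constant answer $-ap$. The two runs agree unless some query of the latter is within $4a/\lambda$ of $z$. Its output is within $r_0$ of $w_z^*$ only if it is within $2r_0$ of $z$. By \eqref{eqn:smallball},
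\[
\Pr(\|\wh w-w_z^*\|\le r_0)\le TC_3(4a/\lambda)^{d-1}+1/3.
\]
Reaching distance $r_0$ with probability $2/3$ thus requires $T=\Omega(a^{-(d-1)})$.

Normalize $L=2$. For part (b), take $a=lD/\lambda$ and any $r\le r_0$. For part (a), take $a=2\varepsilon/(\lambda r_0)$. By \eqref{eqn:growth}, every point of $S$ farther than $r_0$ from $w_z^*$ then has value greater than $2\varepsilon-2a^2$, which exceeds $\varepsilon$ when $\varepsilon$ is small. This proves both lower bounds.

\subsection{Proof of Theorem~\ref{thm:fixed}, Upper Bounds}
Normalize $L=1$. For small $\rho>0$, we find $\wh w\in S$ with $\|\nabla f(\wh w)\|=O(\rho)$ using $O(\rho^{-(d-1)})$ queries. Both parts follow, because $f(\wh w)-f^*\le D\|\nabla f(\wh w)\|$ and, when $l>0$, $\|\wh w-w^*\|\le\|\nabla f(\wh w)\|/l$.

The algorithm outputs the queried point with the shortest answer. This selection loses a factor of at most $(1+\delta)/(1-\delta)$ in the gradient norm. It therefore suffices that some queried point has gradient norm $O(\rho)$.

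First, query a $\rho$-net of $\partial S$ of size $O(\rho^{-(d-1)})$. If $\dist(w^*,\partial S)\le\rho$, one of these points has gradient norm at most $2\rho$.

Next, fix $s\in(0,1)$ with $b:=\sqrt{1-s^2}>\delta$. For each $j\ge0$ with $r_j:=2^j\rho\le D$, take a maximal $sr_j$-separated subset of
\[
\{w\in S:\ r_j\le\dist(w,\partial S)\le2r_j\}.
\]
By a volume comparison, it has $O(r_j^{-(d-1)})$ points. For each of these points, run $2^{j+1}$ projected updates on the ball of radius $r_j$ centered there, with the step size of Lemma~\ref{lem:descent}. All these balls lie in $S$.

If $\dist(w^*,\partial S)>\rho$, then for some $j$ one of the centers is within $sr_j$ of $w^*$. After translation and rescaling, Lemma~\ref{lem:angle} with $l=0$ shows that every point of the corresponding ball is $b$-steep relative to that ball. Put $K=2^j$. Lemma~\ref{lem:descent} and \eqref{eqn:convex.rate} give, for this run,
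\[
A\sum_{k=K+1}^{2K}\|h_k\|^2\le f(w_{K+1})-f^*\le\frac{4r_j^2}{AK}.
\]
So some queried iterate has gradient norm at most $2r_j/(AK)=2\rho/A=O(\rho)$. Since $d\ge3$, the total number of queries is
\[
O(\rho^{-(d-1)})+\sum_{j\ge0}O\big((2^j\rho)^{-(d-1)}\,2^j\big)=O(\rho^{-(d-1)}).
\]

\end{document}
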